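# One Confidence Region Against Every Winner's Curse

Claude

*Autonomous unpublished manuscript*

**Abstract.** After comparing $m$ candidates, an analyst may ask how good the winner is, how good the top $k$ are, or which candidates could be the best. Each question has its own tailored corrections, because simultaneous inference, which answers all of them at once, is considered too conservative. We show that the right simultaneous region is optimal, to first order, for all such questions together. Any conclusion that a valid symmetric procedure draws, and that survives a small perturbation of the data, follows up to rounding from the region obtained by inverting our *shape test*. For data of polylogarithmic range, the perturbation has size $O(\sqrt{\log\log m})$, whereas the Bonferroni radius has order $\sqrt{\log m}$. This size cannot be improved. The result holds for independent Gaussian errors, for Gaussian errors with unknown covariance, and for sub-Gaussian errors with arbitrary dependence. The second case rests on a characterization of the order statistics of all Gaussian vectors, up to an additive constant. For independent errors we also remove every restriction on the competing procedure: one region is locally minimax, up to $O((\log m)^{1/4})$, for every symmetric Lipschitz target at every mean vector of range $O(\sqrt{\log m})$.

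## 1 Introduction

A leaderboard invites many questions. One reader wants the true performance of the top entry, another wants a shortlist containing the best entry, and a third wants to know how far the runners-up really trail. Each of these questions is affected by selection, since the entries at the top tend to be the lucky ones.

A simultaneous confidence region answers all of them by projection. The usual regions, however, charge the worst-case price of selection on every data set. Zrnic and Fithian [18] showed that a better designed region can be much sharper. Their zoom correction concentrates its power near the winner, and they redesign it when the target changes, for example from the winner to the top $k$. Their work raises a basic question. Is there a best region, and how much is lost by projecting it instead of building a method for the question at hand?

We show that there is essentially one best region, and that the loss is of lower order. The construction groups the candidates into tiers of nearly equal hypothesized means. It accepts the hypothesis if the sorted residuals in each tier have a *shape* that the error distribution could have produced. The work lies in identifying these shapes. Once the list of shapes is complete and has nothing superfluous, every accepted hypothesis can reproduce the data approximately, and no valid procedure can rule it out in a stable way.

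We carry this out under three dependence assumptions (Theorems 1 and 2). For independent errors we then add a finer check, and obtain a region that competes with all valid procedures, stable or not (Theorem 3).

### 1.1 Problem setup

We observe $X=\theta+\xi\in\mathbb R^m$, where $m\ge2$, $\mathbb E\xi=0$, and the noise scale is normalized to one. We consider three nested models.

- **(I) Independent errors:** $\xi\sim N(0,I_m)$.
- **(G) Gaussian errors:** $\xi$ is jointly Gaussian, with unknown covariance and variances at most one.
- **(A) Arbitrary dependence:** $P(|\xi_i|>t)\le 2e^{-t^2/2}$ for all $i$ and $t\ge0$.

Model (A) is the union-bound setting of [18] with sub-Gaussian tails. Model (G) describes estimates that are normal but have intractable correlations.

For a vector $v$, we write $v^\downarrow=(v_{(1)},v_{(2)},\dots)$ for its decreasing rearrangement and $D(v)=\max_i v_i-\min_i v_i$ for its range. We write $\lfloor v\rfloor$ for its coordinatewise integer part. The norm $\|\cdot\|$, and the word "within," refer to the sup norm. The winner is $\hat\imath\in\arg\max_i X_i$. The letter $C$ denotes universal constants.

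### 1.2 Simultaneous inference

Any inferential procedure defines a region: let $R(x)$ be the set of mean vectors under which all of its claims at the data $x$ are true. The procedure has *coverage* $1-\beta$ if $P(\theta\in R(X))\ge1-\beta$ for every $\theta$ and every error law in the model. It is *symmetric* if $R(\pi x)=\pi R(x)$ for every permutation $\pi$, so that the names of the candidates do not matter.

A *target* is a real function $g(\theta,x)$ with $g(\pi\theta,\pi x)=g(\theta,x)$, such as the winner's mean or the largest mean. A region $\widehat C$ yields the projection $\{g(\vartheta,X):\vartheta\in\widehat C(X)\}$, and these projections cover all targets simultaneously. Procedures and targets are assumed measurable.

An exactly smallest region is too much to ask for. Suppose we select a candidate using remote decimal digits of the observations. Under (I) this creates essentially no bias, so an uncorrected interval is nearly valid. Yet the selection could land on any candidate, and no region gives uncorrected intervals to all of them. An optimality theorem must therefore set aside conclusions that depend on such fine features of the data.

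### 1.3 Related work

**Solutions tailored to one question.** Intervals for the winner have been built by conditioning [14], by combining conditioning with simultaneous inference [2], and by focusing simultaneous inference [17, 18]. Shi and Barber [16] adapt to the number of plausible winners, also under unknown Gaussian covariance. Kim and Ramdas [13] obtain locally minimax rates for the index of the best mean. Optimal rates for simultaneous intervals are studied in [19]. Each of these optimality or adaptivity guarantees concerns a specific target. Goeman and Solari [11] show that conditional procedures are dominated by unconditional ones, but the dominating procedure depends on the one it improves. We are not aware of an earlier region that is shown to be optimal across targets.

**One procedure for many symmetric properties.** Our aim resembles that of Acharya et al. [1], who give one plug-in estimator that is optimal for several symmetric properties of a discrete distribution. Projecting a goodness-of-fit region is also the idea behind the empirical Bayes intervals of Ignatiadis and Wager [12]. Here the means are fixed, and the targets may involve individual selected candidates. The Euclidean comparison of sorted vectors in Section 4 is a Wasserstein goodness-of-fit statistic, as in [9, 15].

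**Order statistics of Gaussian vectors.** Chatterjee, Dembo and Ding [7] and Ding, Eldan and Zhai [10] relate the maximum of a Gaussian field to its level sets. Our Lemma A.2 adapts the argument in [10] that rotates two independent copies of the field. Theorem 1 treats all order statistics and includes a converse. Bobkov and Ledoux [4] study the total variance of the order statistics of an i.i.d. sample; Lemma 4.1 allows arbitrary means.

## 2 Shape test

As in [18], we test each hypothesized mean vector, invert the tests, and project. This section defines the test.

Consider a group of $n$ errors, and put $h=(n+1)/2$. Define approximate normal scores by
$$z_k=\sqrt{2\log(h/k)},\qquad z_{n+1-k}=-z_k,\qquad 1\le k\le h .$$
A *shape* is a nonincreasing vector $q\in\mathbb R^n$ that satisfies the condition for the model in use.

- **(A)** Each $q_k$ lies between $0$ and $z_k$.
- **(G)** In addition, $q_{n+1-k}=-q_k$, and $z_k^2-q_k^2$ is nonincreasing in $k\le h$.
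- **(I)** $q=z$.

The monotonicity condition in (G) can be written as
$$q_k^2\le q_l^2+2\log(l/k),\qquad k\le l\le h. \tag{1}$$
Under arbitrary dependence, one error can be very large while all the others vanish. Inequality (1) says that Gaussian errors cannot behave this way, whatever their covariance: a large error is accompanied by a whole bell curve of smaller ones. It turns out that there are no further constraints.

**Theorem 1 (Shapes of Gaussian vectors).** *For every centered Gaussian vector $\xi\in\mathbb R^n$ with variances at most one, there is a (G)-shape $q$ with $\|\mathbb E\xi^\downarrow-q\|\le12$. Conversely, for every (G)-shape $q$ there is such a vector $\xi$ with $\|\mathbb E\xi^\downarrow-q\|\le12$.*

The analogous description holds with high probability in all three models.

**Lemma 2.1.** *Fix a model and $\delta\in(0,1)$, and let $a=14+\sqrt{2\log(8\log_2(4n)/\delta)}$.*

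1. *For every $\xi\in\mathbb R^n$ in the model, $\xi^\downarrow$ is within $a$ of some shape with probability at least $1-\delta$.*
2. *For every shape $q$, some $\xi$ in the model satisfies $P(\|\xi^\downarrow-q\|\le a)\ge1-\delta$.*

Now fix $\alpha\in(0,1)$ and a hypothesized mean $\vartheta$. Its *tiers* are the nonempty sets $\{i:\lfloor\vartheta_i\rfloor=j\}$, $j\in\mathbb Z$. There are at most $D(\vartheta)+2$ of them. Define the radius
$$r(\vartheta)=14+\sqrt{2\log\frac{16\,(D(\vartheta)+2)\log_2(4m)}{\alpha}} .$$
The *shape test* accepts $\vartheta$ if, in every tier, the sorted vector of residuals $X_i-\vartheta_i$ is within $r(\vartheta)$ of a shape. Let $\widehat C(X)$ be the set of accepted vectors. The first part of Lemma 2.1 and a union bound over tiers give the following.

**Proposition 2.1 (Shape test).** *In each model, $\widehat C$ is symmetric and has coverage $1-\alpha/2$.*

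We reserve the other half of the error budget for Section 4.

## 3 The smallest confidence region

The second part of Lemma 2.1 says that every accepted residual pattern is typical of some admissible error law. A valid procedure must therefore retain the corresponding mean at data resembling a relabeling of $x$. If that mean is constant on tiers, symmetry undoes the relabeling. This gives our key lemma.

**Lemma 3.1.** *Fix a model, and let $R$ be symmetric with coverage $1/2$. Let $\vartheta\in\widehat C(x)$, and let $\vartheta'$ be any vector that is constant on each tier of $\vartheta$. Then there is an $x'$ such that*
$$\vartheta'\in R(x')\qquad\text{and}\qquad\|(x'-\vartheta')-(x-\vartheta)\|\le\tfrac52\,r(x).$$

Taking $\vartheta'=\lfloor\vartheta\rfloor$ and using $r(x)\ge14$ proves our main result.

**Theorem 2 (Smallest region).** *Fix any of the three models, and let $R$ be any symmetric procedure with coverage at least $1/2$ in that model. For every $x\in\mathbb R^m$ and every $\vartheta\in\widehat C(x)$, there is an $x'$ with*
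$$\|x'-x\|\le3r(x)\qquad\text{and}\qquad\lfloor\vartheta\rfloor\in R(x').$$

Suppose that some valid symmetric procedure makes a claim about $\theta$ at every data set within $3r(x)$ of $x$. By Theorem 2, the claim holds for every member of $\widehat C(x)$ after rounding. This comparison is made at each data vector, and the region does not depend on the claim or on the competitor.

For example, let $I(x)$ be a symmetric confidence set that covers all population winners. Every candidate that is best under some $\vartheta\in\widehat C(x)$ is also best under $\lfloor\vartheta\rfloor$, and so belongs to $I(x')$ for a nearby $x'$.

The mean of the empirical winner needs an extra step, because a perturbation can change who wins.

**Corollary 3.1.** *Let $J(x)$ be any permutation-invariant confidence set for $\theta_{\hat\imath}$ with coverage $1/2$. For every $\vartheta\in\widehat C(x)$, there is an $x'$ within $8r(x)$ of $x$ such that $J(x')$ contains a point within $8r(x)$ of $\vartheta_{\hat\imath}$.*

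Under arbitrary dependence, the perturbation can be moved from the data to the tail bound. The comparison then takes place at $x$ itself.

**Corollary 3.2.** *Let $R$ be symmetric, with coverage $1/2$ for all centered errors satisfying $P(|\xi_i|>t+\eta)\le2e^{-t^2/2}$ for $t\ge0$. If $3r(x)\le\eta$, then every member of the model (A) region $\widehat C(x)$ is within $\eta$ of a member of $R(x)$.*

For fixed $\alpha$, the slack $r(x)$ is $o(\sqrt{\log m})$ whenever $D(x)\le m^{o(1)}$. It is $O(\sqrt{\log\log m})$ when the range is polylogarithmic. No region can have a slack of smaller order.

**Proposition 3.1.** *Fix $\alpha$ and a model, and let $20\sqrt{\log m}\le D_m\le m$. Suppose that a region with coverage $1-\alpha$ satisfies the conclusion of Theorem 2, with $\eta_m$ in place of $3r(x)$, whenever $D(x)\le D_m$. Then $\eta_m\ge(1-o(1))\sqrt{\log D_m}$.*

For these data sets $r(x)=O(\sqrt{\log D_m})$, so the two bounds match.

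## 4 Optimality against all procedures

Theorem 2 leaves room for competitors that use fine features of the data. Under (I) these features carry real information. For instance, a small excess of observations in the shoulder of a large tier can reveal a hidden group of better candidates. We now refine the region so that it also competes with procedures of this kind.

The refinement uses the fact that the sorted data concentrate in the *Euclidean* norm, although they have $m$ coordinates. Write $\mu(\theta)=\mathbb E_\theta X^\downarrow$.

**Lemma 4.1.** *In model (I),*
$$\mathbb E_\theta\|X^\downarrow-\mu(\theta)\|_2^2\le V(\theta):=2+2D(\theta)+4\sqrt{\log m}.$$

With $\widehat C$ the model (I) region, define
$$\widehat C_+(X)=\Big\{\vartheta\in\widehat C(X):\ \|X^\downarrow-\mu(\vartheta)\|_2\le\sqrt{V(\vartheta)}+\sqrt{2\log(2/\alpha)}\Big\}.$$
Sorting is a Euclidean contraction. Gaussian concentration and Proposition 2.1 therefore show that $\widehat C_+$ has coverage $1-\alpha$. As a subset of $\widehat C$, it also satisfies Theorem 2.

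A procedure designed for one particular $\theta$ can be unusually good there. As is usual in local minimax theory, we evaluate competitors on a small neighborhood of $\theta$. Let $W$ have i.i.d. coordinates with density
$$p(w)=\eta^{-1}\cos^2\big(\pi w/(2\eta)\big),\qquad |w|\le\eta,$$
the classical least favorable prior for a bounded mean [3]. Let $\Pi$ be a uniformly random permutation, with $X,W,\Pi$ independent. Then $\Pi(X+W)$ is a model (I) observation whose mean is a relabeling of a vector within $\eta$ of $\theta$. For a target $g$, put
$$g^{s}(\vartheta,x)=\sup\{g(\vartheta',x'):\|\vartheta'-\vartheta\|\le s,\ \|x'-x\|\le s\}.$$

**Theorem 3 (Optimality for all targets).** *Let $X\sim N(\theta,I_m)$ and $\delta\in(0,1)$. For a sufficiently large universal constant $C$, set*
$$T=D(\theta)+\sqrt{\log m}+\log\frac3{\alpha\delta},\qquad \eta=\frac{C\sqrt T}{\delta}.$$
*To each target $g$ one can assign a nonrandom $\gamma(g)\in[-\infty,\infty]$ with the following properties.*

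1. *With probability at least $1-\delta$, we have $g^{2\eta}(\vartheta,X)\ge\gamma(g)$ simultaneously for all targets $g$ and all $\vartheta\in\widehat C_+(X)$.*
2. *Every lower confidence bound $L$ for $g$ with coverage $1-\beta$ in model (I) satisfies*
$$P\big(L(\Pi(X+W))\le\gamma(g)\big)\ge1-\beta-\delta .$$

The competitor $L$ need not be symmetric or continuous, and it may be designed with knowledge of $g$ and $\theta$. Applying the theorem to $-g$ treats upper bounds.

Call $g$ *Lipschitz* if $|g(\vartheta,x)-g(\vartheta',x')|\le\max\{\|\vartheta-\vartheta'\|,\|x-x'\|\}$. Then $g^{2\eta}\le g+2\eta$, so the projection certifies $g\ge\gamma(g)-2\eta$. Up to a constant rescaling, examples include:

- the value $\theta_{(1)}$ of the population winner, any $\theta_{(k)}$, and their averages and gaps;
- the largest overestimate, $\max_i(x_i-\theta_i)$;
- the near-winner target $\min_i\{\theta_i+x_{(1)}-x_i\}$.

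For a selection target such as $\theta_{\hat\imath}$, passing to $g^{2\eta}$ also resolves near-ties in favor of the larger mean.

**Corollary 4.1 (Local minimax length).** *Let $g$ be Lipschitz, and let $[L,U]$ be any interval for $g$ with coverage $1-\beta$ in model (I). Suppose that $P_{\theta'}(U-L\le\ell)>2\beta+2\delta$ for every $\theta'$ within $\eta$ of a permutation of $\theta$. Then, with $P_\theta$-probability at least $1-\delta$, the projection of $\widehat C_+(X)$ has diameter at most $\ell+4\eta$.*

For fixed $\alpha$ and $\delta$, the loss is $O((\log m)^{1/4})$ when the means span a bounded number of Bonferroni radii. It is $o(\sqrt{\log m})$ whenever $D(\theta)=o(\log m)$.

## 5 Extensions

### 5.1 The price of unknown dependence

Comparing the three regions shows what each assumption is worth. We illustrate with the winner, for which inequality (1) gives an explicit bound.

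**Proposition 5.1.** *In model (G) or (I), let $\vartheta\in\widehat C(x)$ and $u_l=x_{(1)}-x_{(l)}-3r(x)$. For every $l$ with $u_l>0$,*
$$x_{(1)}-\vartheta_{\hat\imath}\le\frac{u_l}2+\frac{\log l}{u_l}+2r(x).$$

Call $X_{(1)}-\inf\{\vartheta_{\hat\imath}:\vartheta\in\widehat C(X)\}$ the *correction*.

**Proposition 5.2.** *Let the means be i.i.d. $N(0,\tau^2)$ with $\tau>0$, and let the errors be independent standard normals. Put $v=1+\tau^2$ and $\Lambda=\sqrt{2\log m}$. Up to $o_P(\Lambda)$, the following hold.*

1. *The winner's actual error is $\Lambda/\sqrt v$, and the corrections in models (I) and (G) are no larger.*
2. *The correction in model (A) is $2\sqrt v\,\Lambda/(v+1)$.*
3. *If $\tau^2<15$, the lower radius of the union-bound zoom correction [18] is $\Lambda$.*

At $\tau=3$, these values are about $0.32\Lambda$, $0.57\Lambda$ and $\Lambda$. In this example, ignorance of the covariance costs nothing to first order, while giving up joint normality does have a cost.

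### 5.2 Bounded scores on a shared test set

The (G) region does not require exact normality. It also applies, in finite samples, to averages of bounded scores.

**Proposition 5.3.** *Let $\xi=N^{-1/2}\sum_{t=1}^NZ_t$, where $Z_1,\dots,Z_N$ are independent centered vectors, each of whose coordinates takes values in an interval of length $2$. The coordinates may be arbitrarily dependent. If $r(\vartheta)$ is increased by $C(\log 2m)^{7/6}N^{-1/6}$, the model (G) region has coverage $1-\alpha/2$.*

This region uses only the reported averages, and needs no estimate of the correlations between candidates.

## 6 Discussion

The conservativeness usually attributed to simultaneous inference is, at the scale $\sqrt{\log m}$, a property of the particular regions in use. For stable symmetric conclusions, one region does as well as any tailored method, and the analyst may choose the question after seeing the data.

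These results describe statistical limits, and their constants are too large for the regions to replace existing methods at ordinary values of $m$. Practical versions would need sharper calibration and efficient algorithms for general projections. We do not know whether the slack in Theorem 3 can be reduced to that in Theorem 2. Tailored methods may also retain an advantage for conclusions that depend on the order of near-ties. Finally, a known non-exchangeable covariance distinguishes the candidates, and falls outside our symmetric framework.

## A Proofs from Section 2

### A.1 Technical lemmas

Let $\xi\in\mathbb R^n$ be centered Gaussian with variances at most one, and write $\mu_k=\mathbb E\xi_{(k)}$. Since $-\xi$ has the same law as $\xi$, we have $\mu_{n+1-k}=-\mu_k$. In particular, $\mu_k\ge0$ for $k\le h$. Order statistics are $1$-Lipschitz in the sup norm, so Gaussian concentration [5] gives
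$$P(\xi_{(k)}-\mu_k\ge b)\le e^{-b^2/2},\qquad P(\xi_{(k)}-\mu_k\le-b)\le e^{-b^2/2}\qquad(b\ge0). \tag{2}$$
We also use $P(\xi_i>t)\le\frac12e^{-t^2/2}$ for $t\ge0$.

**Lemma A.1 (Normal scores).** *For $k\le h$, we have $\mu_k\le z_k+2$. If $\xi\sim N(0,I_n)$, then also $\mu_k\ge z_k-6$.*

*Proof.* Markov's inequality for the number of exceedances gives
$$P(\xi_{(k)}>z_k+b)\le\frac n{2k}e^{-(z_k+b)^2/2}\le e^{-b^2/2}.$$
Integrating over $b\ge0$ proves the first claim.

For the second, we may assume $z_k\ge3$. With $\phi$ the standard normal density,
$$P(\xi_i\ge z_k-3)\ge\phi(z_k-2)=\frac kh\cdot\frac{e^{2z_k-2}}{\sqrt{2\pi}}\ge\frac{21k}h .$$
The number of such coordinates is binomial with mean at least $21k$. Chebyshev's inequality gives $P(\xi_{(k)}\ge z_k-3)\ge0.9$. By (2), this forces $z_k-3\le\mu_k+3$. ∎

**Lemma A.2 (Large errors are not isolated).** *For $k\le l\le h$,*
$$\mu_k\le\sqrt{\mu_l^2+2\log(l/k)}+12 .$$

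*Proof.* Put $w=\sqrt{2\log(l/k)}$. By the triangle inequality in the plane, it suffices to show $\mu_k^2\le(\mu_l+9)^2+(w+7)^2$. Suppose this fails. Then there are $\rho,\sigma>0$ with $\rho^2+\sigma^2=1$ such that
$$\rho\mu_k>\mu_l+9,\qquad\sigma\mu_k>w+7 .$$
Let $\zeta$ be an independent copy of $\xi$. The vectors $\xi'=\rho\xi+\sigma\zeta$ and $\xi''=\sigma\xi-\rho\zeta$ are independent of each other, and each has the law of $\xi$. Consider three events:

- $\xi_{(k)}\ge\mu_k-3$;
- $\xi'_{(l)}\le\mu_l+3$;
- at least $k/2$ of the top $k$ indices of $\xi$, with ties broken by index, satisfy $|\zeta_j|\le3$.

The first two each fail with probability at most $e^{-9/2}$, by (2). The third fails with probability at most $2e^{-9/2}$, by independence and Markov's inequality. Thus all three hold with probability above $0.9$. In that case, at least $k/2$ indices satisfy
$$\xi'_j\ge\rho\mu_k-6>\xi'_{(l)}\qquad\text{and}\qquad\xi''_j\ge\sigma\mu_k-6>w+1 .$$

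On the other hand, the set $\{j:\xi'_j>\xi'_{(l)}\}$ has fewer than $l$ elements and is independent of $\xi''$. The expected number of its elements with $\xi''_j>w+1$ is at most
$$\tfrac l2e^{-(w+1)^2/2}\le\tfrac k2e^{-1/2}.$$
This number therefore reaches $k/2$ with probability at most $e^{-1/2}<0.9$, a contradiction. ∎

Let $\mathcal K$ consist of $\lfloor h\rfloor$ and the powers $1,2,4,\dots$ that do not exceed $h$. Then $|\mathcal K|\le\log_2(4n)$. Put $b_\delta=\sqrt{2\log(8\log_2(4n)/\delta)}$.

**Lemma A.3 (A dyadic grid suffices).** *Let $\xi$ be any random vector satisfying (2), and suppose $\|\mathbb E\xi^\downarrow-q\|\le c$ for a (G)-shape $q$. Then $\|\xi^\downarrow-q\|\le c+2+b_\delta$ with probability at least $1-\delta$.*

*Proof.* By a union bound, with probability at least $1-\delta$ we have $|\xi_{(k)}-q_k|\le c+b_\delta$ whenever $k$ or $n+1-k$ lies in $\mathcal K$. Every other index lies between two consecutive grid points on the same side of $h$. By (1), $q$ changes by at most $\sqrt{2\log2}<2$ between these points. The claim follows because both vectors are nonincreasing. ∎

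### A.2 Proof of Theorem 1

**Every Gaussian vector has a shape.** For $k\le h$, define
$$q_k=\min\Big\{z_k,\ \min_{k\le l\le h}\sqrt{\mu_l^2+2\log(l/k)}\Big\},$$
and set $q_{n+1-k}=-q_k$. Lemmas A.1 and A.2 give $\mu_k-12\le q_k\le\mu_k$ for $k\le h$.

The sequence is nonincreasing. Indeed, when $k$ increases by one, every remaining term in the minimum decreases, and the term that is dropped equals $\mu_k\ge\mu_{k+1}\ge q_{k+1}$. Since $2\log(l/k)=z_k^2-z_l^2$, we also have
$$z_k^2-q_k^2=\max\Big\{0,\ \max_{k\le l\le h}(z_l^2-\mu_l^2)\Big\},$$
which is nonincreasing in $k$. Hence $q$ is a (G)-shape.

**Every shape occurs.** Given a (G)-shape $q$, the function
$$\psi(k)=ke^{q_k^2/2}=he^{-(z_k^2-q_k^2)/2},\qquad k\le h,$$
is nondecreasing and at most $h$. For each integer $j$ with $3\le j\le q_1$, put
$$k_j=\max\{k:q_k\ge j\},\qquad n_j=\lfloor e^{j^2/2-j}\rfloor .$$
Let block $j$ consist of $n_j$ standard normals, each repeated $k_j$ times. All the distinct normals are independent. Block $j$ has $k_jn_j\le e^{-j}\psi(k_j)$ coordinates, so the blocks together have at most $h\le n$. Pad them with zeros to obtain $\xi\in\mathbb R^n$.

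Fix $k\le h$. If $q_k<3$, then $\mu_k\ge0>q_k-3$. Otherwise take $j=\lfloor q_k\rfloor$. Since $k_j\ge k$, the variable $\xi_{(k)}$ is at least the maximum of block $j$. Lemma A.1, applied to $n_j$ independent normals, gives
$$\mu_k\ge\sqrt{2\log\frac{n_j+1}2}-6\ge\sqrt{j^2-2j-2\log2}-6\ge j-8\ge q_k-9 .$$

For the upper bound, let $t=q_k+b$ with $b>0$. If $\xi_{(k)}>t$, then one of two things happens.

- Some normal in a block $j\le q_k$ exceeds $t$. This has probability at most $e^{-b^2/2}\sum_{3\le j\le q_k}e^{-j}$.
- At least $k$ coordinates in the blocks $j>q_k$ exceed $t$. These blocks have $k_j<k$, and hence at most $e^{-j}\psi(k)$ coordinates each. By Markov's inequality, the probability is at most $e^{-b^2/2}\sum_{j>q_k}e^{-j}$.

Thus $P(\xi_{(k)}>q_k+b)\le e^{-b^2/2}$, and $\mu_k\le q_k+2$. Antisymmetry handles the indices above $h$. ∎

### A.3 Proof of Lemma 2.1

In model (G), both claims follow from Theorem 1 and Lemma A.3. In model (I), they follow from Lemmas A.1 and A.3, because $z$ is itself a (G)-shape. It remains to treat model (A).

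*First claim.* For $k\in\mathcal K$, Markov's inequality gives
$$P(\xi_{(k)}>z_k+b_\delta)\le\frac{2n}ke^{-(z_k+b_\delta)^2/2}\le4e^{-b_\delta^2/2}.$$
The same bound holds for $-\xi$. With probability at least $1-\delta$, none of these events occurs. Since $z_{\lfloor h\rfloor}<1$, every $k\le h$ then satisfies
$$-1-b_\delta\le\xi_{(\lceil h\rceil)}\le\xi_{(k)}\le z_k+2+b_\delta,$$
and likewise for $-\xi$. Let $q_k$ be the median of $0$, $\xi_{(k)}$ and $z_k$. Then $q$ is an (A)-shape within $2+b_\delta$ of $\xi^\downarrow$.

*Second claim.* Every shape satisfies
$$\frac1n\#\{k:|q_k|>t\}\le\frac{2h}ne^{-t^2/2}\le2e^{-t^2/2}. \tag{3}$$
Put $q_k'=\operatorname{sign}(q_k)(|q_k|-2)_+$. By (3), its average satisfies $|\bar q'|\le\int_2^\infty2e^{-t^2/2}dt<1$. Let $\xi$ be a uniformly random permutation of $(q'_k-\bar q')_k$. Then $\xi$ is centered and $\|\xi^\downarrow-q\|\le3$.

The tail bound in (A) is trivial for $t\le1$. For $t>1$, the inequality $|q_k'-\bar q'|>t$ implies $|q_k|>t$, so the bound follows from (3). ∎

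## B Proofs from Section 3

### B.1 Technical lemma

**Lemma B.1 (The data control the radius).** *If $\vartheta\in\widehat C(x)$, then $D(\vartheta)\le D(x)+2r(\vartheta)+4$ and $r(\vartheta)\le\frac54r(x)$.*

*Proof.* Every shape has $|q_{\lfloor h\rfloor}|\le1$. Each tier therefore contains an index with $|x_i-\vartheta_i|\le r(\vartheta)+1$. Applying this to the highest and lowest tiers proves the first claim.

It follows that $D(\vartheta)+2\le(D(x)+2)(r(\vartheta)+3)$. Using $r(\vartheta)\ge14$, we obtain
$$r(\vartheta)\le r(x)+\sqrt{2\log(r(\vartheta)+3)}\le r(x)+r(\vartheta)/5,$$
which is the second claim. ∎

### B.2 Proof of Lemma 3.1

In each tier of $\vartheta$, choose a shape within $r(\vartheta)$ of the sorted residuals. Generate the errors in that tier from the law given by the second part of Lemma 2.1, with $\delta=\alpha/(2D(\vartheta)+4)$. Do this independently across tiers. The resulting vector $\xi$ belongs to the model.

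With probability at least $1-\alpha/2>1/2$, the sorted errors in every tier are within $r(\vartheta)$ of the chosen shape. With probability at least $1/2$, we have $\vartheta'\in R(\vartheta'+\xi)$. Fix a realization of $\xi$ with both properties.

Matching ranks within tiers gives a permutation $\pi$ that preserves the tiers and satisfies $\|\pi\xi-(x-\vartheta)\|\le2r(\vartheta)$. Set $x'=\vartheta'+\pi\xi$. Since $\pi\vartheta'=\vartheta'$, symmetry gives $\vartheta'\in R(x')$. Finally, $2r(\vartheta)\le\frac52r(x)$ by Lemma B.1. ∎

### B.3 Proof of Corollary 3.1

Let $R(y)$ consist of the vectors $\theta$ with $\theta_i\in J(y)$ for some maximizer $i$ of $y$. This region is symmetric and has coverage $1/2$.

Write $r=r(x)$. Obtain $\vartheta'$ from $\lfloor\vartheta\rfloor$ by adding $5r+2$ on the tier of $\hat\imath$, and take $x'$ from Lemma 3.1. Then $\|x'-x\|\le\frac{15}2r+2\le8r$. Moreover, $x'_{\hat\imath}\ge x_{\hat\imath}+\frac52r+1$, whereas $x_j'\le x_j+\frac52r$ outside that tier. Every maximizer of $x'$ therefore lies in the raised tier. Hence $J(x')$ contains $\lfloor\vartheta_{\hat\imath}\rfloor+5r+2$. ∎

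### B.4 Proof of Corollary 3.2

Let $\vartheta\in\widehat C(x)$, and write $r=r(\vartheta)$. Let $\vartheta'$ equal the average of $x$ on each tier. Let $X$ be obtained from $x$ by a uniformly random permutation within each tier, so that $\mathbb EX=\vartheta'$.

On the tier with integer part $j$, the sorted values $x_i-j$ are within $r+1$ of a shape $q$. By (3), the average of $q$ has absolute value at most $3$. Thus $\|\vartheta'-\vartheta\|\le r+5$, and the sorted values $x_i-\vartheta_i'$ in the tier are within $2r+5$ of $q$.

Lemma B.1 gives $2r+5\le3r(x)\le\eta$. By (3), the errors $X-\vartheta'$ therefore satisfy the assumed tail bound. It follows that $\vartheta'\in R(\pi x)$ for some permutation $\pi$ preserving the tiers. Symmetry gives $\vartheta'\in R(x)$. ∎

### B.5 Proof of Proposition 3.1

Write $D=D_m$ and $B=\lfloor\sqrt D/2\rfloor$. Put $\theta_k=-kB$ for $k\le B$, and $\theta_k=-\lfloor D/2\rfloor$ otherwise.

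Uniformly over model (A), with probability tending to one, we have $\|\xi\|\le2\sqrt{\log m}\le D/10$ and $\max_{k\le B}|\xi_k|<B/2$. On this event, for large $m$, we have $D(X)\le D$ and $X_{(k)}=\theta_k+\xi_k$ for all $k\le B$.

For $k\le B$, let $R_k(x)$ exclude the permutations of $\theta$ when $|x_{(k)}-\theta_k|>2$, and exclude nothing else. This region is symmetric and has coverage $1-2e^{-2}-o(1)>1/2$.

Suppose the given region contains $\theta$, and the event above holds. Comparing the region with each $R_k$ gives $\max_{k\le B}|\xi_k|\le\eta_m+2$. For independent normal errors, this inequality must therefore hold with probability at least $1-\alpha-o(1)$. Hence
$$\eta_m\ge(1-o(1))\sqrt{2\log B}=(1-o(1))\sqrt{\log D}.\qquad∎$$

## C Proofs from Section 4

### C.1 Proof of Lemma 4.1

Let $\xi^\rho=\rho\xi+\sqrt{1-\rho^2}\,\zeta$, where $\zeta$ is an independent copy of $\xi$, and put $X^\rho=\theta+\xi^\rho$. The Gaussian covariance identity [6] states that, for Lipschitz $f$,
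$$\operatorname{Var}f(\xi)=\int_0^1\mathbb E\langle\nabla f(\xi),\nabla f(\xi^\rho)\rangle\,d\rho .$$
The gradient of $X_{(k)}$ is the coordinate vector of the candidate ranked $k$. Summing over $k$ gives
$$\mathbb E\|X^\downarrow-\mu(\theta)\|_2^2=\int_0^1\mathbb E\,\#\{i:i\text{ has the same rank in }X\text{ and }X^\rho\}\,d\rho .$$

Fix $i$, and condition on $\xi$ and on all $\zeta_j$ with $j\ne i$. Suppose $i$ has rank $k$ in $X$, where $1<k<m$. To keep this rank, $X_i^\rho$ must fall between the $(k-1)$-th and $k$-th largest of the other coordinates of $X^\rho$. This interval is determined by the conditioning, and its length is always at most $X^\rho_{(k-1)}-X^\rho_{(k+1)}$. The conditional density of $X_i^\rho$ is at most $(2\pi(1-\rho^2))^{-1/2}$.

Summed over $i$, these lengths are at most $2D(X^\rho)$. The two extreme ranks contribute at most $2$ to the count. Since $X^\rho$ has the law of $X$, the integral is at most
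$$2+2\,\mathbb ED(X)\int_0^1\frac{d\rho}{\sqrt{2\pi(1-\rho^2)}}=2+\sqrt{\pi/2}\;\mathbb ED(X).$$
The bound $\mathbb ED(X)\le D(\theta)+2\sqrt{2\log m}$ completes the proof. ∎

### C.2 Technical lemma

**Lemma C.1 (Close sorted means are hard to distinguish).** *Let $X\sim N(\theta,I_m)$ and $X'\sim N(\vartheta,I_m)$ be independent of $W$ and $\Pi$. The total variation distance between the laws of $\Pi(X+W)$ and $\Pi(X'+W)$ is at most*
$$\frac\pi{2\eta}\Big(\|\mu(\theta)-\mu(\vartheta)\|_2+\sqrt{V(\theta)}+\sqrt{V(\vartheta)}\Big).$$

*Proof.* Extended by zero, $\sqrt p$ is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi/(2\eta)$. Hence
$$\int\big(\sqrt{p(w-d)}-\sqrt{p(w)}\big)^2dw\le\frac{\pi^2d^2}{4\eta^2}.$$
The left side is a squared Hellinger distance. This quantity is subadditive over product measures and bounds the squared total variation distance. For fixed $y,y'$, the laws of $y+W$ and $y'+W$ are therefore within $\pi\|y-y'\|_2/(2\eta)$ in total variation.

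Because $W$ is exchangeable, $\Pi(X+W)$ has the law of $\Pi(X^\downarrow+W)$, and similarly for $X'$. Convexity of total variation bounds the distance in the lemma by $\frac\pi{2\eta}\mathbb E\|X^\downarrow-X'^\downarrow\|_2$. Now apply the triangle inequality and Lemma 4.1. ∎

### C.3 Proof of Theorem 3

**A nonrandom set containing the region.** By Lemma 4.1 and Gaussian concentration, there is an event $E$ of probability at least $1-\delta$ on which
$$D(X)\le C_1T,\qquad\|X^\downarrow-\mu(\theta)\|_2\le C_1\sqrt T .$$
On $E$ we have $r(X)=O(\sqrt T)$. By Lemma B.1, every $\vartheta\in\widehat C_+(X)$ then has $D(\vartheta)=O(T)$, and hence $V(\vartheta)=O(T)$. The implied constants are universal. Consequently, on $E$,
$$\widehat C_+(X)\subseteq\Theta:=\big\{\vartheta:D(\vartheta)\le C_2T,\ \|\mu(\vartheta)-\mu(\theta)\|_2\le C_2\sqrt T\big\}.$$
We take $C_2\ge1$, so that $\theta\in\Theta$.

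**Reference data.** For $\vartheta\in\Theta$, let $x^\vartheta$ be $\vartheta$ plus the normal scores of each tier, assigned in any fixed order. Say that $x$ is *typical* for $\vartheta$ if some permutation $\pi$ satisfies
$$\|\vartheta-\pi\vartheta\|\le s,\qquad\|x-\pi x^\vartheta\|\le s,\qquad\text{where }s=C_3\sqrt T .$$
If the sorted residuals in every tier are within $s-1$ of the normal scores, then $x$ is typical: take $\pi$ to match ranks within tiers. For large $C_3$, every $\vartheta\in\Theta$ therefore has the following two properties.

- If $\vartheta\in\widehat C_+(x)$, then $x$ is typical for $\vartheta$. This holds because $r(\vartheta)\le s-1$.
- A draw $X'\sim N(\vartheta,I_m)$ is typical for $\vartheta$ with probability at least $1-\delta/2$. This follows from Lemma 2.1 and a union bound over tiers.

Choose the constant in $\eta$ so that $\eta\ge2s$, and so that the bound in Lemma C.1 is at most $\delta/2$ for all $\vartheta\in\Theta$. Define
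$$\gamma_\vartheta=g^{\eta+s}(\vartheta,x^\vartheta),\qquad\gamma(g)=\inf_{\vartheta\in\Theta}\gamma_\vartheta .$$

**First claim.** On $E$, every $\vartheta\in\widehat C_+(X)$ lies in $\Theta$, and $X$ is typical for it. The symmetry of $g$ and the triangle inequality give
$$g^{2\eta}(\vartheta,X)\ge g^{\eta+2s}(\vartheta,X)\ge\gamma_\vartheta\ge\gamma(g).$$
The event $E$ does not depend on $g$.

**Second claim.** Fix $\vartheta\in\Theta$ and draw $X'\sim N(\vartheta,I_m)$. Given $W$ and $\Pi$, the vector $\Pi(X'+W)$ follows model (I) with mean $\Pi(\vartheta+W)$. The coverage of $L$ and the symmetry of $g$ imply
$$P\big(L(\Pi(X'+W))\le g(\vartheta+W,X'+W)\big)\ge1-\beta .$$
When $X'$ is typical, $g(\vartheta+W,X'+W)\le\gamma_\vartheta$, because $\|W\|\le\eta$. Thus $L(\Pi(X'+W))\le\gamma_\vartheta$ with probability at least $1-\beta-\delta/2$. Lemma C.1 now gives
$$P\big(L(\Pi(X+W))\le\gamma_\vartheta\big)\ge1-\beta-\delta .$$
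Take a sequence in $\Theta$ along which $\gamma_\vartheta$ decreases to $\gamma(g)$. Continuity of probability along decreasing events completes the proof. ∎

### C.4 Proof of Corollary 4.1

Apply the second part of Theorem 3 to $(g,L)$ and to $(-g,-U)$. At the data $\Pi(X+W)$, we have $L\le\gamma(g)$ and $U\ge-\gamma(-g)$ with probability at least $1-2\beta-2\delta$. By assumption, $U-L\le\ell$ with probability greater than $2\beta+2\delta$. The two events intersect, so $-\gamma(-g)-\gamma(g)\le\ell$.

On the event in the first part of Theorem 3, the projection lies in $[\gamma(g)-2\eta,\,-\gamma(-g)+2\eta]$. ∎

## D Proofs from Section 5

### D.1 Proof of Proposition 5.1

Let $q$ be a shape accepted for the winner's tier, and write $r=r(\vartheta)$. Then $x_{(1)}-\vartheta_{\hat\imath}\le q_1+r$. By Lemma B.1, it suffices to prove $q_1\le u_l/2+(\log l)/u_l$.

If $q_1^2\le2\log l$, this follows from the arithmetic–geometric mean inequality. Otherwise $l<h$, since $q_1^2\le2\log h$. The tier then contains $l$ observations that are at least $\vartheta_{\hat\imath}-1+q_l-r$. Hence
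$$x_{(1)}-x_{(l)}\le q_1-q_l+2r+1\le q_1-q_l+3r(x),$$
so $0\le q_l\le q_1-u_l$. Inequality (1) gives $q_1^2\le(q_1-u_l)^2+2\log l$, which rearranges to the claim. ∎

### D.2 Proof of Proposition 5.2

The observations are i.i.d. $N(0,v)$, so $X_{(1)}=(\sqrt v+o_P(1))\Lambda$ and $r(X)=o_P(\Lambda)$. For fixed $0<a<\sqrt v$, the number of observations above $a\Lambda$ is $m^{1-a^2/v+o_P(1)}$, and so is the number within $1$ of $a\Lambda$. Both statements follow from Chebyshev's inequality. By monotonicity, the first is uniform on compact sets of $a$.

*First claim.* Given $X$, the winner's error is normal with mean $X_{(1)}/v$ and variance at most one. For the corrections, apply Proposition 5.1 with $l=\lceil m^\varepsilon\rceil$. Then
$$u_l=\big(\sqrt v\,(1-\sqrt{1-\varepsilon})+o_P(1)\big)\Lambda,\qquad\log l=(\varepsilon/2+o(1))\Lambda^2 .$$
Letting $\varepsilon\downarrow0$ gives the bound $\Lambda/\sqrt v$.

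*Second claim.* Put $c_0=2\sqrt v/(v+1)$. For $c>0$, the inequality $c^2\le1-(\sqrt v-c)^2/v$ holds exactly when $c\le c_0$.

Suppose $\vartheta\in\widehat C(X)$ and $X_{(1)}-\vartheta_{\hat\imath}=c\Lambda$ with $c\ge c_0$. The winner's tier must have $h\ge m^{c^2-o_P(1)}$, which also gives $c\le1+o_P(1)$. Its ranks between $h/2$ and $3h/2$ have $|q_k|\le2$. Thus at least $h/2$ observations exceed $\vartheta_{\hat\imath}-r(\vartheta)-3$. The counting estimate forces $c\le c_0+o_P(1)$.

Conversely, fix $0<c<c_0$, and put $t=(\sqrt v-c)\Lambda$ and $b=X_{(1)}-t$. With probability tending to one, more than $2e^{b^2/2}$ observations lie within $1$ of $t$. Assign mean $t$ to these candidates and to the winner, and set $\vartheta_j=X_j$ for all others. The sorted residuals in the winner's tier are within $1$ of the (A)-shape $(b,0,\dots,0)$, and all other residuals vanish. Hence $\vartheta\in\widehat C(X)$.

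*Third claim.* Let $S(t)=\min\{1,2e^{-t^2/2}\}$. By [18, Sections 3 and 4], the zoom radius is at most the Bonferroni radius $(1+o(1))\Lambda$, and the zoom set contains $X_{(1)}-b$ whenever
$$\sum_jS\Big(\max\Big\{b,\frac{X_{(1)}-X_j-b}3\Big\}\Big)>\alpha .$$
Take $b=(1-\varepsilon)\Lambda$, with $\varepsilon>0$ small enough that $\sqrt v<4(1-\varepsilon)$. With probability tending to one, each $j$ with $X_j\ge0$ contributes $S(b)$, so the sum diverges. ∎

### D.3 Proof of Proposition 5.3

Fix a tier of size $n$, and restrict all vectors to it. The bounded differences inequality [5] gives (2). Let $G_t$ be independent centered Gaussian vectors with the covariances of $Z_t$, and put $\xi^G=N^{-1/2}\sum_tG_t$. Its variances are at most one. By Theorem 1 and Lemma A.3, it suffices to show
$$|\mathbb E\xi_{(k)}-\mathbb E\xi^G_{(k)}|\le C(\log2m)^{7/6}N^{-1/6}\qquad\text{for all }k .$$
We smooth the order statistic and compare the sums, in the spirit of the argument for maxima in [8].

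Let $\sigma(t)=1/(1+e^{-t})$ and $\lambda>0$. Define $F(y)$ by
$$\sum_j\sigma\big(\lambda(y_j-F(y))\big)=k-\tfrac12 .$$
Evaluating the left side at $F=y_{(k)}\pm\log(2n)/\lambda$ shows that $|F(y)-y_{(k)}|\le\log(2n)/\lambda$.

Differentiate the defining equation along a direction $w$ with $\|w\|\le1$. Write $d_j=w_j-F'$, and let $\sigma_j',\sigma_j'',\sigma_j'''$ be the derivatives of $\sigma$ at $\lambda(y_j-F(y))$. We obtain
$$\sum_j\sigma_j'd_j=0,\qquad F''\sum_j\sigma_j'=\lambda\sum_j\sigma_j''d_j^2,$$
$$F'''\sum_j\sigma_j'=\lambda^2\sum_j\sigma_j'''d_j^3-3\lambda F''\sum_j\sigma_j''d_j .$$
Since $|\sigma''|,|\sigma'''|\le\sigma'$, these equations give $|F'|\le1$, $|F''|\le4\lambda$ and $|F'''|\le32\lambda^2$.

Replace the vectors $Z_t$ by $G_t$ one at a time. The first- and second-order Taylor terms have equal expectations. Moreover, $\|Z_t\|\le2$ and $\mathbb E\|G_t\|^3\le C(\log2m)^{3/2}$. Therefore
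$$|\mathbb E\xi_{(k)}-\mathbb E\xi^G_{(k)}|\le\frac{2\log2m}\lambda+\frac{C\lambda^2(\log2m)^{3/2}}{\sqrt N}.$$
Choosing $\lambda=(N/\log2m)^{1/6}$ completes the proof. ∎
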